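# Count the Returns: Optimal Horizon Dependence for Estimating Shifted Successor Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubail, Stojanovic and Proutiere proved a row-wise guarantee for the truncated SVD of an empirical shifted successor measure. Their sample complexity is quartic in the horizon $H=(1-\gamma)^{-1}$, and they conjectured that it should be quadratic. We prove a sharper guarantee for the same estimator, with the same approximation term. Its leading term is governed by the expected number of returns of the chain to a state, and it involves neither a singular gap nor a condition number. For locally mixing chains on $n$ state-action pairs with $r$ slow incoherent modes and shift at most $H$, the sample complexity drops from $\tilde O(rnH^4/\varepsilon^2)$ to $\tilde O((rnH^2+r^2H^3)/\varepsilon^2)$. We show that this is optimal up to logarithms when all pairs are sampled equally often. The conjectured quadratic rate therefore holds for $H\le n/r$ and fails in general. The proof rests on a moment inequality for products of multi-step estimation errors, obtained by telescoping entropy along trajectories.

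## 1 Introduction

The successor measure of a policy encodes its value for all reward functions at once. Dubail, Stojanovic and Proutiere [1] showed that this matrix is far from low rank, but can become nearly low rank once its first $k$ transitions are discarded. Their main theorem bounds the row-wise error of a truncated SVD of the plug-in estimator.

That bound carries a factor $\max(k,H)^2$, where $H=(1-\gamma)^{-1}$. It also degenerates when the singular gap at the truncation rank is small, or when two distant states have very different masses. The horizon factor arises from charging the worst one-step error at every step of a trajectory. Errors at different states are independent, however, so they should add up coherently only when the trajectory revisits a state. This suggests the following question.

*What is the statistical cost of a long horizon for a shifted successor measure, and which property of the dynamics determines it?*

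Our contributions are as follows.

(a) We improve the main theorem of [1] without changing the estimator (Theorem 1). In the leading term, $\max(k,H)^2$ is replaced, up to logarithms, by $H\sqrt g$, where $g\le k+\lceil H\rceil$ counts returns to a state. The singular gap and the condition number disappear, and masses are compared only along transitions.

(b) We bound $g$ using the type II Poincaré inequalities of [1] (Proposition 1). This gives the sample complexity $\tilde O((rnH^2+r^2H^3)/\varepsilon^2)$ under local mixing (Corollary 2).

(c) We prove a matching lower bound (Theorem 2). Together with (b), it determines when the $H^2$ rate conjectured in [1, Appendix C.1] holds for these chains.

## 2 Related Work

**Successor measures.** The closest work is [1], from which we take the model, the estimator and the notion of spectral recoverability. We know of no later improvement of its main theorem. Its lower bound concerns the transition matrix and does not grow with $H$. Peng [2] analyzes temporal-difference estimation of the unshifted successor representation, uniformly over rewards bounded in unweighted $\ell^1$. The norm used here covers all bounded rewards. Spectral estimation of low-rank one-step kernels is studied in [3, 4].

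**Horizon dependence.** For one fixed reward, the worst-case rate $H^3/\varepsilon^2$ per pair follows from the variance telescoping argument of Azar, Munos and Kappen [5], who also prove a cubic lower bound. Li et al. [6] reach the full range of sample sizes through a higher-order expansion. Cheikhi and Russo [7] show asymptotically that pooling trajectories reduces the variance of value estimates, which is the effect that our parameter $g$ captures. These results control the error applied to a fixed vector. An SVD also requires control of its adjoint and of its action on data-dependent directions.

**Row-wise perturbation.** We replace the leave-one-out analysis of [1] with the Neumann series method of Erdős et al. [8] and Eldridge et al. [9]. The moment bounds in those papers, like the recent row-wise bounds of Mehrotra et al. [10], assume noise with independent entries. Our error matrix is nonlinear in the data, and each of its rows can depend on every sample. We control it with kernel inequalities resembling those used for Schrödinger perturbations of transition densities [11].

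## 3 Preliminaries

### 3.1 MDPs and shifted successor measures

Let $\mathcal X$ be the set of the $n$ state-action pairs of a finite MDP, and let $p(y,s)$ be the probability of moving from pair $y$ to state $s$. A policy $\pi$ induces the chain $P(y,(s,a))=p(y,s)\pi(s,a)$ on $\mathcal X$. For $k\ge0$ and $\gamma\in(0,1)$, put

$$M=P^k(I-\gamma P)^{-1},\qquad H=(1-\gamma)^{-1},\qquad T=k+\lceil H\rceil .$$

Equivalently, $M=H\,\mathbb E[P^\tau]$, where $\mathbb P(\tau=k+j)=(1-\gamma)\gamma^j$ for $j\ge0$.

### 3.2 Measure-induced norms and SVD

Fix a probability measure $\nu$ with full support. The adjoint $A^\dagger$, the spectral norm $\|A\|$ and the SVD are taken in $\ell^2(\nu)$, and $[A]_r$ denotes any rank-$r$ truncated SVD. We use the norms

$$\|A\|_{2,\infty}=\max_x\Big(\sum_z \frac{A(x,z)^2}{\nu(z)}\Big)^{1/2}\ \ge\ \|A\|_{\infty,\infty}=\max_x\sum_z|A(x,z)| .$$

Note that $\|AA'\|_{2,\infty}\le\|A\|_{2,\infty}\|A'\|$.

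As in [1], we assume that $P$ has an invariant probability measure $\varpi$ with full support. Set $B=\max(\nu/\varpi)\max(\varpi/\nu)$. The adjoint and spectral norm in $\ell^2(\varpi)$ are written $A^*$ and $\|A\|_\varpi$. We have $\|A\|\le\sqrt B\|A\|_\varpi$ and $\|P\|_\varpi=1$, so $\|M\|\le\sqrt BH$.

Measures are row vectors, $e_y$ is the indicator column of $y$, and $\le$ between matrices is entrywise. The letters $c,C$ denote positive universal constants that may change from line to line.

### 3.3 Return number and effective dimension

Write $M=\sum_i\sigma_i\psi_i\phi_i^\dagger$ for the SVD of $M$, with $\sigma_{n+1}=0$. The spectral irrecoverability of [1] is $\xi(M)=\max_x\sum_i\sigma_i\psi_i(x)^2$. Let

$$\bar\xi=\max\{\xi(M),\xi(M^\dagger)\},\qquad \Lambda=\max\{\|M\|_{2,\infty},\|M^\dagger\|_{2,\infty}\}.$$

**Definition 1 (Return number).** The return number is $g=\max_y\sum_{t=0}^{T-1}P^t(y,y)\in[1,T]$.

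**Definition 2 (Effective dimension).** If $\sigma_r>0$, let

$$\Psi_r=\sum_i\min\{1,\sigma_i/\sigma_r\}\,\psi_i\psi_i^\dagger,\qquad \Phi_r=\sum_i\min\{1,\sigma_i/\sigma_r\}\,\phi_i\phi_i^\dagger .$$

The effective dimension at rank $r$ is $\mathcal N_r=\max\{\|\Psi_r\|_{2,\infty}^2,\|\Phi_r\|_{2,\infty}^2\}$.

When $M$ has rank $r$, this is $r$ times the coherence of its singular vectors. In general $\|\Psi_r\|_{2,\infty}^2=\max_x\sum_i\min\{1,\sigma_i/\sigma_r\}^2\psi_i(x)^2$, and similarly for $\Phi_r$. Hence

$$\mathcal N_r\le\min\{\Lambda^2/\sigma_r^2,\ \bar\xi/\sigma_r\}.\tag{1}$$

## 4 Estimation of the Shifted Successor Measure

### 4.1 Main result

We observe $Z_y\ge1$ transitions from each pair $y$, all independent. Replacing $p$ by the empirical frequencies gives $\hat P$ and $\hat M=\hat P^k(I-\gamma\hat P)^{-1}$. For $\delta\in(0,1)$, define

$$Z=\min_{y,w:\,P(y,w)>0}Z_y\min\Big\{1,\frac{\varpi(w)}{\varpi(y)}\Big\},\qquad L=\Big\lceil\log\frac{4T}{\delta\varpi_{\min}}\Big\rceil,$$

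$$h=\min\Big\{T,\log\frac4{\varpi_{\min}}\Big\},\qquad \bar g=\min\{T,gh\}.$$

Thus $1\le h\le L$ and $g\le\bar g\le gL$. The noise level is

$$\Gamma=\sqrt B\,H\left(\sqrt{\frac{\bar ghL}{Z}}+\frac{ThL}{Z}\right).$$

**Theorem 1.** *For a universal constant $C$, the following holds with probability at least $1-\delta$. For every $r\le n$ such that $\sigma_r\ge C\Gamma$,*

$$\big\|[\hat M]_r-M\big\|_{2,\infty}\le C\,\Gamma\sqrt{\mathcal N_r}+\sqrt{\sigma_{r+1}\,\xi(M)} .$$

The proof is in Appendix B.

### 4.2 Discussion

Theorem 1 of [1] has the same approximation term. With singular values taken to be those of $M$, as in its proof, its estimation term is a constant times

$$\mathcal E_0=\frac{\sigma_1}{\sigma_r-\sigma_{r+1}}\cdot\frac{\Lambda}{\sigma_r}\cdot\Gamma_0,\qquad \Gamma_0=B\max(k,H)^2\sqrt{\frac{\log(rn/\delta)}{Z_0}},\qquad Z_0=\min_{y,w}\frac{Z_y\nu(w)}{\nu(y)} .$$

The two results differ in four ways.

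(a) *Horizon and shift.* The factor $\max(k,H)^2$ becomes $H\sqrt g$ in the leading term, up to logarithms. This is always at most $H\sqrt T$.

(b) *Minimal sample size.* The theorem of [1] assumes $Z_0\ge\max(k,H)^4\log(rn/\delta)$. When $B=O(1)$ and $\sigma_r=\Omega(H)$, Theorem 1 applies once $Z\gtrsim ThL$.

(c) *Spectrum.* By (1), $\sqrt{\mathcal N_r}\le\Lambda/\sigma_r$, so the factor $\sigma_1/(\sigma_r-\sigma_{r+1})$ is removed entirely. The case $\sigma_r=\sigma_{r+1}$ is allowed.

(d) *Heterogeneity.* The quantity $Z$ compares only neighbouring pairs, as [1, Appendix C.1] suggested might be possible. Consider a birth-and-death chain with constant drift, $\nu=\varpi$ and $N$ samples per state. Then $Z_0=Ne^{-\Theta(n)}$, whereas $Z=\Theta(N)$ and $L=O(n+\log(T/\delta))$.

Our logarithms involve $1/\varpi_{\min}$ instead of $n$. Apart from this, nothing is lost in the range where the earlier bound is informative. Precisely, suppose that $n\ge2$ and $\varpi_{\min}\ge n^{-O(1)}$. Suppose also that $\mathcal E_0$ is at most a small constant times $\Lambda$, which bounds the error of the zero estimator. We show in Appendix B that $\sigma_r\ge C\Gamma$ then holds, and that

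$$\Gamma\sqrt{\mathcal N_r}\ \lesssim\ \frac{\sigma_r-\sigma_{r+1}}{\sigma_1}\cdot\frac HT\cdot\sqrt{\frac{h+\log T}{T}}\cdot\mathcal E_0 .\tag{2}$$

Each of the three prefactors is at most $\sqrt2$.

Choosing the rank by thresholding, in the manner of Chatterjee [12], removes the remaining assumption on the spectrum.

**Corollary 1.** *Suppose $Z\ge CThL$ and fix $a\ge C\Gamma$. Let $\hat r$ be the number of singular values of $\hat M$ that are at least $a$. With probability at least $1-\delta$, $\|[\hat M]_{\hat r}-M\|_{2,\infty}\le4\sqrt{a\bar\xi}$.*

## 5 When the Horizon Cost Is Quadratic: Local Mixing

### 5.1 Return estimates via Poincaré inequalities

Following [1], we say that $P$ satisfies a type II Poincaré inequality with constants $\lambda,K>0$ if, for all $f$,

$$\lambda\|f\|_{\ell^2(\varpi)}^2\le\langle(I-PP^*)f,f\rangle_\varpi+K\lambda\|f\|_{\ell^1(\varpi)}^2.\tag{3}$$

For a reversible chain made of $r$ rapidly mixing rooms of comparable mass, (3) holds with $\lambda=\Omega(1)$ and $K=O(r)$, however slowly the chain moves between rooms [1, Section 5.2]. There the inequality serves to choose the shift. It also controls returns.

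**Proposition 1.** *If (3) holds, then $g\le4/\lambda+2KT\varpi_{\max}$.*

**Corollary 2.** *Let $\nu$ be uniform, $k\le H$, and $Z_y=N$ for all $y$. Assume that $B=O(1)$, $\sigma_r=\Omega(H)$, $\mathcal N_r=O(r)$, and that (3) holds with $\lambda=\Omega(1)$ and $K=O(r)$. For $\varepsilon\in(0,1]$, a total of*

$$nN=O\Big(\frac{rnH^2+r^2H^3}{\varepsilon^2}\,L^3\Big)$$

*samples ensures $\|[\hat M]_r-M\|_{2,\infty}\le\varepsilon+\sqrt{\sigma_{r+1}\xi(M)}$ with probability at least $1-\delta$.*

Since $\Lambda\ge\sigma_r\sqrt r$, making $\mathcal E_0\le\varepsilon$ in this setting requires $nN\ge rnH^4/\varepsilon^2$.

### 5.2 A matching lower bound

**Theorem 2.** *Let $r\ge3$, let $n$ be a multiple of $r$, and let $k\ge1$, $\gamma\in(0,1)$ and $N\ge1$. Take $\nu$ uniform. There is a finite family of single-action MDPs on $n$ states with the following properties.*

1. *Every member has $B\le2$ and $g\le1+rT/n$, and satisfies (3) with $\lambda=1$ and $K=2r$.*
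2. *For every member, $M$ has rank $r$, $\sigma_r\ge H/2$ and $\mathcal N_r\le8r$.*
3. *For every estimator $\tilde M$ based on $N$ transitions per state, there is a member for which, with probability at least $1/4$,*

$$\|\tilde M-M\|_{\infty,\infty}\ge cH\min\Big\{1,\sqrt{\frac{r(1+rT/n)}{N}}\Big\}.$$

The approximation term vanishes on this family. For $\varepsilon<c$ and equal counts, Corollary 2 is therefore optimal up to the factor $L^3$, even in the weaker norm $\|\cdot\|_{\infty,\infty}$. The sample complexity is quadratic in $H$ for $H\le n/r$ and cubic beyond.

## 6 Limitations and Future Work

**The second-order term.** We do not know whether the term $ThL/Z$ in $\Gamma$ is optimal when $g\ll T$. It does not affect Corollary 2, but it can dominate for very long shifts or coarse accuracy. We do not claim that the logarithms are optimal.

**The sampling model.** Like [1], we treat a fixed policy, independent transitions and an invariant measure with full support. The lower bound concerns equal counts and does not cover adaptive sampling.

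## 7 Conclusion

The leading error of the truncated plug-in estimator is controlled by how often the chain revisits a state. Local mixing, which produces low-rank structure after a shift, also keeps this number small. The cost of the horizon is then quadratic until $H$ reaches the size of a room, and cubic afterwards.

## A Sample Complexity Lower Bound: Proof of Theorem 2

**Construction.** Split the states into $r$ rooms of size $b=n/r$, and call one state of each room its door. Let $x_0$ be the door of room 1. Set

$$g_0=\max\{1,T/b\},\qquad u=\frac1{8g_0},\qquad \rho=\frac ub\le\frac1{8T},\qquad \alpha=\frac14\min\Big\{1,\sqrt{\frac{rg_0}N}\Big\}.$$

Let $m=\lfloor(r-1)/2\rfloor\ge r/4$. For $v\in\{\pm1\}^m$, define the row vector $\vartheta_v\in\mathbb R^r$ by $\vartheta_v(2j)=-\vartheta_v(2j+1)=\alpha v_j/r$ for $j\le m$, with all other entries zero.

A step of $P_v$ chooses a room and then a uniform state in it. The chosen room is the current one, with one exception. From the door of room $i$, with probability $u$, it is drawn from $r^{-1}\mathbf1^\top+\mathbb 1_{\{i=1\}}\vartheta_v$.

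Thus $P_v=A_vU$, where $A_v\in\mathbb R^{n\times r}$ chooses the room and the rows of $U\in\mathbb R^{r\times n}$ are the uniform laws on the rooms. The chain on rooms is

$$\bar P_v=UA_v=(1-\rho)I+\rho\big(r^{-1}\mathbf 1\mathbf1^\top+e_1\vartheta_v\big),$$

and $P_v^t=A_v\bar P_v^{\,t-1}U$ for $t\ge1$.

**Properties 1 and 2.** The measure $r^{-1}(\mathbf1^\top+\vartheta_v)$ is invariant for $\bar P_v$. So $\varpi=r^{-1}(\mathbf1^\top+\vartheta_v)U$ is invariant for $P_v$, and $B\le2$.

For $t\ge1$ all entries of $P_v^t$ are at most $1/b$. This gives $g\le1+T/b$ and $\sum_zP_v(x,z)^2/\varpi(z)\le2r$. By duality, $\|P_v^*f\|^2_{\ell^2(\varpi)}\le2r\|f\|^2_{\ell^1(\varpi)}$, which is (3) with $\lambda=1$ and $K=2r$.

Since $k\ge1$, the shifted successor measure $M_v$ has rank at most $r$. Give the rooms the uniform measure. Then $UU^\dagger=I$ and $UM_vU^\dagger=H\,\mathbb E[\bar P_v^\tau]$. From $\|\bar P_v-I\|\le2\rho$, $\|\bar P_v^j\|\le\sqrt2$ and $\mathbb E\tau\le T$, we get

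$$\|\mathbb E[\bar P_v^\tau]-I\|\le2\sqrt2\rho T<1/2.$$

Hence $\sigma_r\ge H/2$. The entries of $M_v$ are at most $H/b$, and its row and column sums are at most $2H$. So $\Lambda^2\le2rH^2$, and (1) gives $\mathcal N_r\le8r$.

**Separation.** Let $P_0$ and $M_0$ correspond to $\vartheta=0$. We have $P_v-P_0=u\,e_{x_0}\vartheta_vU$ and $\vartheta_vUP_v=(1-\rho)\vartheta_vU$. The identity $P_v^t-P_0^t=\sum_{j<t}P_0^j(P_v-P_0)P_v^{t-1-j}$ therefore gives

$$(P_v^t-P_0^t)(x_0,\cdot)=a_t\,\vartheta_vU,\qquad a_t=u\sum_{j<t}(1-\rho)^{t-1-j}P_0^j(x_0,x_0)\ge0 .$$

For $j\ge1$, $P_0^j(x_0,x_0)\ge(1-u)(1-\rho)^{j-1}/b$. So for $T/4\le t\le T$,

$$a_t\ge u(1-u)(1-\rho)^t\Big(1+\frac{t-1}b\Big)\ge u\Big(\frac78\Big)^2\frac{g_0}4\ge\frac1{50}.$$

There are at least $H/4$ integers $j$ with $(\lfloor H\rfloor-1)/2\le j\le\lfloor H\rfloor-1$. Each satisfies $T/4\le k+j\le T$ and $\mathbb P(\tau=k+j)\ge1/(eH)$. Hence $a:=H\,\mathbb E a_\tau\ge H/(200e)$. Writing $d$ for the Hamming distance,

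$$\sum_z|M_v(x_0,z)-M_{v'}(x_0,z)|=\frac{4a\alpha}r\,d(v,v').\tag{4}$$

**Property 3.** If $d(v,v')=1$, the two chains differ only in row $x_0$, where their $\chi^2$ divergence is at most $16u\alpha^2/r$. Since KL is at most $\chi^2$, Pinsker's inequality bounds the total variation distance between the laws of the data by $\sqrt{8Nu\alpha^2/r}\le1/4$.

Assouad's lemma [13, Theorem 2.12] states that if all neighbouring laws are within total variation $\beta$, then every estimator $\hat v$ has $\max_v\mathbb E_v\,d(\hat v,v)\ge m(1-\beta)/2$. Here this is $3m/8$. Since $d\le m$, there is a $v$ for which $d(\hat v,v)\ge m/8$ with probability at least $1/4$.

Take $\hat v$ so that $M_{\hat v}$ is closest to $\tilde M$ in $\|\cdot\|_{\infty,\infty}$. On that event, (4) gives $\|\tilde M-M_v\|_{\infty,\infty}\ge a\alpha/16$. Finally, $g_0\ge(1+rT/n)/2$. ∎

## B Proof of Theorem 1

### B.1 Main steps

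Let $\Delta=\hat M-M$, and let $\Delta^{[m]}=\Delta\Delta^\dagger\Delta\cdots$ be the alternating product with $m$ factors. Put

$$\theta_1=\sqrt{\bar ghL/Z}\ \le\ \theta=\sqrt{ThL/Z},\qquad\text{so that}\qquad\Gamma=\sqrt BH(\theta_1+\theta^2).$$

The first step is deterministic and is proved in Appendix C.

**Theorem 3 (Row-wise perturbation).** *Let $0<\rho\le\sigma_r/4$. Suppose that $\|\Delta\|\le\rho$, and that $\|\Delta^{[m]}A\|_{2,\infty}\le\rho^m\|A\|_{2,\infty}$ for all $m\ge1$ and $A\in\{\Psi_r,\Phi_r\}$. Then*

$$\|[\hat M]_r-M\|_{2,\infty}\le11\rho\sqrt{\mathcal N_r}+\sqrt{\sigma_{r+1}\xi(M)}.$$

The second step is proved in Appendices D and E.

**Theorem 4 (Concentration of alternating products).** *There are universal constants $c_1,C_1>0$ with the following property. Let $\mathcal F$ be a family of at most $2n$ deterministic $n\times n$ matrices. If $\theta\le c_1$, then with probability at least $1-\delta$,*

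$$\|\Delta\|\le C_1\Gamma\quad\text{and}\quad\|\Delta^{[m]}A\|_{2,\infty}\le(C_1\Gamma)^m\|A\|_{2,\infty}\quad\text{for all }m\ge1,\ A\in\mathcal F.$$

### B.2 Proofs of the results of Section 4

*Proof of Theorem 1.* We may assume that some $r$ satisfies $\sigma_r\ge C\Gamma$. Since $\sigma_r\le\sqrt BH$, this forces $\theta^2\le1/C$, so $\theta\le c_1$ for large $C$. Apply Theorem 4 to the family of all $\Psi_r,\Phi_r$ with $\sigma_r>0$. Then apply Theorem 3 with $\rho=C_1\Gamma$. ∎

*Proof of Corollary 1.* For large $C$ we have $\theta\le c_1$ and $C_1\Gamma\le a/8$. Work on the same event, with $\rho=a/8$. Weyl's inequality gives $\sigma_{\hat r+1}\le2a$. If $\hat r=0$, the error is $\|M\|_{2,\infty}\le\sqrt{\sigma_1\xi(M)}\le\sqrt{2a\bar\xi}$. Otherwise $\sigma_{\hat r}\ge a/2=4\rho$, and Theorem 3 with (1) bounds the error by $(11/8+1)\sqrt{2a\bar\xi}$. ∎

*Proof of (2).* We have $Z\ge Z_0/B$ and $T\le3\max(k,H)$. The assumption on $\varpi_{\min}$ gives $h\lesssim\log n$ and $L\lesssim\log(n/\delta)+\log T$, so $hL\lesssim(h+\log T)\log(n/\delta)$. Therefore

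$$\sqrt BH\theta\lesssim\frac HT\sqrt{\frac{h+\log T}T}\ \Gamma_0\lesssim\Gamma_0 .$$

If $\mathcal E_0\le c'\Lambda$, then $\Gamma_0\le c'\sigma_r\le c'\sqrt BH$. For small $c'$ this yields $\theta\le1$, and hence $\Gamma\le2\sqrt BH\theta\le\sigma_r/C$. Now use (1). ∎

## C Row-wise Guarantees: Proof of Theorem 3

Write $[\hat M]_r=\hat U\hat\Sigma\hat V^\dagger$, where $\hat U,\hat V$ are isometries from Euclidean $\mathbb R^r$ into $\ell^2(\nu)$. Let $\Pi=\hat V\hat V^\dagger$ and $\Pi'=\hat U\hat U^\dagger$. Then

$$[\hat M]_r-M=\Delta\Pi-Y,\qquad Y=M(I-\Pi).$$

By Weyl's inequality, the singular values of $\hat M$ satisfy $\hat\sigma_r\ge3\sigma_r/4\ge3\rho$ and $\hat\sigma_{r+1}\le\sigma_{r+1}+\rho$. Define $M'=\sum_i\max(\sigma_i,\sigma_r)\psi_i\phi_i^\dagger$, so that

$$M=\Psi_rM',\qquad M^\dagger=\Phi_rM'^\dagger,\qquad\|M'-M\|\le\sigma_r.$$

**Bounding $\Delta\Pi$.** The singular vector equations read $\hat V=(M+\Delta)^\dagger\hat U\hat\Sigma^{-1}$ and $\hat U=(M+\Delta)\hat V\hat\Sigma^{-1}$. Substituting each into the other repeatedly gives

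$$\Delta\hat V=\sum_{m\text{ odd}}\Delta^{[m]}\Phi_rM'^\dagger\hat U\hat\Sigma^{-m}+\sum_{m\ge2\text{ even}}\Delta^{[m]}\Psi_rM'\hat V\hat\Sigma^{-m}.$$

The series converges because $\|\Delta\|\le\hat\sigma_r/3$. Since $\|M'-\hat M\|\le\sigma_r+\rho$, both $M'\hat V\hat\Sigma^{-1}$ and $M'^\dagger\hat U\hat\Sigma^{-1}$ have norm at most $1+(\sigma_r+\rho)/\hat\sigma_r\le3$. Thus

$$\|\Delta\Pi\|_{2,\infty}\le3\sqrt{\mathcal N_r}\sum_{m\ge1}\rho^m\hat\sigma_r^{-(m-1)}\le5\rho\sqrt{\mathcal N_r}.$$

**Bounding $Y$.** Let $s=\sigma_{r+1}+2\rho$, so that $\|Y\|\le\hat\sigma_{r+1}+\rho\le s$.

Suppose first that $s\ge\sigma_r/2$. Then $Y=\Psi_rM'(I-\Pi)$ and $\|M'(I-\Pi)\|\le s+\sigma_r\le3s$, so $\|Y\|_{2,\infty}\le3s\sqrt{\mathcal N_r}$.

We also have $YY^\dagger\preceq MM^\dagger$. Operator monotonicity of the square root gives

$$YY^\dagger\preceq s(YY^\dagger)^{1/2}\preceq s(MM^\dagger)^{1/2}.$$

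Evaluating these quadratic forms at $e_x/\nu(x)$ yields $\|Y\|_{2,\infty}\le\sqrt{s\,\xi(M)}$. Averaging the two bounds with weights $2\rho/s$ and $\sigma_{r+1}/s$, we obtain

$$\|Y\|_{2,\infty}\le6\rho\sqrt{\mathcal N_r}+\sqrt{\sigma_{r+1}\xi(M)}.$$

Suppose now that $s<\sigma_r/2$. Write $[M]_r=U\Sigma V^\dagger$, and set $a=\|U^\dagger M(I-\Pi)\|$ and $a'=\|(I-\Pi')MV\|$. From $U=MV\Sigma^{-1}$ we get $\|(I-\Pi')U\|\le a'/\sigma_r$.

The matrix $\hat M(I-\Pi)=(I-\Pi')\hat M(I-\Pi)$ has norm at most $\sigma_r/2$, so $a\le\rho+a'/2$. Symmetrically $a'\le\rho+a/2$, and therefore $a\le2\rho$. Since $Y=UU^\dagger M(I-\Pi)+(M-[M]_r)(I-\Pi)$,

$$\|Y\|_{2,\infty}\le2\rho\sqrt{\mathcal N_r}+\max_x\Big(\sum_{i>r}\sigma_i^2\psi_i(x)^2\Big)^{1/2}\le2\rho\sqrt{\mathcal N_r}+\sqrt{\sigma_{r+1}\xi(M)}.$$

Adding the bound on $\Delta\Pi$ finishes the proof in both cases. ∎

## D Moment Bounds for Multi-step Errors

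### D.1 Main inequality

Let $E=\hat P-P$. Let $D_{t,\ell}$ be the sum of the terms of $(P+E)^t$ that contain exactly $\ell$ factors $E$. In particular $D_{t,0}=P^t$, and $D_{t,\ell}=0$ for $\ell>t$.

Call a deterministic matrix $A\ge0$ a *contraction* if $A\mathbf1\le\mathbf1$ and $\varpi A\le\varpi$. Contractions are closed under products and under $*$. A *word* is a product

$$W=A_0X_1A_1\cdots X_mA_m,\qquad X_i\in\{D_{t_i,\ell_i},\,D_{t_i,\ell_i}^*\},\quad1\le\ell_i\le t_i\le T,$$

where $m\ge1$ and the $A_i$ are contractions. The $X_i$ are its *factors*. Its *degree* is $d=\sum_i\ell_i$. Its *weight* is $w(W)=\prod_iw_{\ell_i}$, where $w_1=\theta_1$ and $w_\ell=\theta^\ell$ for $\ell\ge2$.

**Proposition 2.** *Suppose $\theta\le1$. Let $W$ be a word of degree $d$, and let $q\ge2$ be even with $qd\le10L$. For every $x$ and every deterministic map $f$ from $\mathcal X$ to a Euclidean space,*

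$$\big(\mathbb E|Wf(x)|^q\big)^{1/q}\le C^d\,w(W)\max_z|f(z)|.$$

### D.2 Three kernel inequalities

For sequences of matrices indexed by $t=0,\dots,T$, write $(S\star S')_t=\sum_{j\le t}S_jS'_{t-j}$. Inequalities between sequences are meant at every $t$. Define

$$G_t=P^t,\qquad Q_t=\tfrac12(P^t+\mathbf1\varpi),\qquad\bar Q=\sum_{t<T}Q_t .$$

Row $x$ of $Q_t$ is the law at time $t$ of the chain started from $(e_x^\top+\varpi)/2$. Each $Q_t$ is a contraction with entries at least $\varpi_{\min}/2$. Moreover $G\le2Q$ and $Q_iP^j=Q_{i+j}$.

Let $\zeta_s$ be the law of the pair $(s,a)$ with $a\sim\pi(s,\cdot)$, so that $P(y,\cdot)=\sum_sp(y,s)\zeta_s$. Given $j\ge1$ and $y,z\in\mathcal X$, draw $s\sim p(y,\cdot)$ and put

$$\chi=(\zeta_sP^{j-1})(z),\qquad\bar\chi=\mathbb E\chi=P^j(y,z),\qquad J_j(y,z)=\mathbb E\min\Big\{|\chi-\bar\chi|,\frac{(\chi-\bar\chi)^2}{\bar\chi}\Big\}.\tag{5}$$

We set $J_0=0$, and read $0/0$ as $0$.

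**Lemma 1.** *For all $x,y,z\in\mathcal X$ and $t\le T$:*

1. *$\bar Q(x,y)\le g$ and $\varpi(x)\bar Q(x,y)\le g\,\varpi(y)$.*
2. *$\sum_{j<t}Q_j(x,y)P^{t-j}(y,z)\le2\bar g\,Q_t(x,z)$.*
3. *$Q\star J\le3hQ$.*

*Proof.* (1) By the strong Markov property, the expected number of visits to $y$ before time $T$ is at most $g$, from any initial law. This is the first bound. The second is the same statement for the reversed chain $P^*$, which has the same return number.

(2) This is Khas'minskii's argument. Start the chain $(x_j)$ from $Q_0(x,\cdot)$, and let $\mathsf N$ count its visits to $y$ before time $t$. The left side equals $Q_t(x,z)\,\mathbb E[\mathsf N\mid x_t=z]$. Ordering the visit times gives $\mathbb E\mathsf N^i\le i!\,g^i$, so $\mathbb Ee^{\mathsf N/(2g)}\le2$. By Jensen's inequality,

$$\mathbb E[\mathsf N\mid x_t=z]\le2g\log\frac2{Q_t(x,z)}\le2g\log\frac4{\varpi_{\min}}.$$

Combine this with $\mathsf N\le T$.

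(3) For $v\ge-1$ we have the standard inequality

$$(1+v)\log(1+v)-v\ge\frac{v^2}{2+2v/3}\ge\frac13\min\{|v|,v^2\}.$$

Let $\varphi(v)=v\log v$ and $f_j(y)=\varphi(P^j(y,z))$. The inequality above and the convexity of $\varphi$ give

$$J_j(y,z)\le3\big(\mathbb E\varphi(\chi)-\varphi(\bar\chi)\big)\le3(Pf_{j-1}-f_j)(y).$$

Since $f_0=0$, the convolution telescopes:

$$(Q\star J)_t(x,z)\le3\sum_{j=1}^t\big(Q_{t-j+1}f_{j-1}-Q_{t-j}f_j\big)(x)=-3\,Q_0f_t(x)\le-3\varphi\big(Q_t(x,z)\big).$$

The last step is Jensen's inequality. The right side is at most $3Q_t(x,z)\log(2/\varpi_{\min})$. On the other hand, $J_j\le2P^j$ gives $Q\star J\le2TQ$. ∎

### D.3 Proof of Proposition 2

Assume $\max|f|\le1$.

**Step 1: expansion over partitions.** For a transition $\omega=(y,s)$ with $p(y,s)>0$, set

$$\mu(\omega)=Z_y\,p(y,s),\qquad E_\omega=Z_y^{-1}e_y\big(\zeta_s-P(y,\cdot)\big),\qquad F_{\omega,0}=0,\qquad F_{\omega,j}=E_\omega P^{j-1}.$$

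In the notation of (5), $F_{\omega,j}(y,z)=(\chi-\bar\chi)/Z_y$, and the other rows of $F_{\omega,j}$ vanish.

Let $(\omega_i)$ be the observed transitions. Then $E=\sum_iE_{\omega_i}$ is a sum of independent centred matrices, and the laws of the $\omega_i$ sum to $\mu$. Furthermore,

$$D_{t,\ell}=\sum_{i_1,\dots,i_\ell}(G\star F_{\omega_{i_1}}\star\cdots\star F_{\omega_{i_\ell}})_t.\tag{6}$$

Expanding $|Wf(x)|^q$ into inner products gives

$$\mathbb E|Wf(x)|^q\le\sum_{z_1,\dots,z_q}\Big|\mathbb E\prod_{j=1}^qW(x,z_j)\Big|.$$

The $q$ copies of $W$ contain $qd$ occurrences of $E$, which we call *slots*. Insert (6), and partition the slots into blocks according to their sample index. A term with a singleton block has mean zero.

In the remaining terms, replace each $F_\omega$ by its entrywise absolute value, use independence, and drop the requirement that different blocks have different indices. We obtain

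$$\mathbb E|Wf(x)|^q\le\sum_{\mathcal P}\int\prod_{j=1}^q\big(W^{(j)}\mathbf1\big)(x)\ d\mu^{\otimes\mathcal P}.\tag{7}$$

Here $\mathcal P$ ranges over partitions without singletons, and each block has one integration variable. The matrix $W^{(j)}$ is the $j$-th copy of $W$ with each $D_{t,\ell}$ replaced by $(G\star|F|\star\cdots\star|F|)_t$, every slot being evaluated at the variable of its block.

**Step 2: light and heavy entries.** Fix $\mathcal P$. Call a slot $\iota$ *linear* if its factor has $\ell=1$. Give it the scale $\epsilon_\iota=\theta_1$ if it is linear and $\epsilon_\iota=\theta$ otherwise. Then $\prod_\iota\epsilon_\iota=w(W)^q$. For a block $\beta$ and a slot $\iota\in\beta$, set

$$\alpha_\beta=\frac1h\min_{\iota'\in\beta}\epsilon_{\iota'}\le1,\qquad\eta_\iota=\frac{h\alpha_\beta}{\epsilon_\iota}\le1 .$$

At slot $\iota$, split $|F_\omega|=F^-_\omega+F^+_\omega$. The *light* part $F^-_\omega$ keeps the entries with $|\chi-\bar\chi|\le\eta_\iota\bar\chi$, and the *heavy* part $F^+_\omega$ keeps the others. By (5) and $Z\le Z_y$,

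$$F^-_{\omega,j}\le\frac{\eta_\iota P^j}Z,\qquad\int F^-_{\omega,j}(y,z)^2\,d\mu\le\frac{P^j(y,z)J_j(y,z)}Z,\qquad\int F^+_\omega\,d\mu\le\frac J{\eta_\iota}.\tag{8}$$

Fix one of the $2^{qd}$ labellings of the slots as light or heavy. We now assign a cost $\kappa_\iota$ to each slot.

**Step 3: removing the light slots.** Expand the integrand over intermediate states and times, keeping each linear factor $(G\star F_\omega^\pm)_t$ as a single matrix. Every resulting integral factorizes over the blocks.

In a block that contains a heavy slot, bound each light entry by its $L^\infty(\mu)$ norm. In an entirely light block, apply Hölder's inequality, with $L^2(\mu)$ for two fixed slots and $L^\infty(\mu)$ for the others. After summing back, each light slot has been replaced by a deterministic object.

A nonlinear light slot becomes a sequence $V$ satisfying $Q\star V\le\kappa_\iota Q$, where

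$$\kappa_\iota=\eta_\iota T/Z\quad(L^\infty),\qquad\kappa_\iota=\sqrt{3Th/Z}\quad(L^2).$$

The first value follows directly from (8). For the second, (8), Cauchy–Schwarz and Lemma 1(3) give

$$(Q\star V)_t(x,z)^2\le Z^{-1}\,tQ_t(x,z)\,(Q\star J)_t(x,z)\le(3Th/Z)\,Q_t(x,z)^2.$$

For a linear light slot, the whole factor becomes a matrix bounded by $\kappa_\iota Q_t$, or by $\kappa_\iota Q_t^*$ for an adjoint factor, where

$$\kappa_\iota=4\bar g/Z\quad(L^\infty),\qquad\kappa_\iota=\sqrt{24\bar gh/Z}\quad(L^2).$$

Indeed, Lemma 1(2) gives $\sum_{j<t}P^j(x,y)P^{t-j}(y,z)\le4\bar gQ_t(x,z)$, which proves the first value. For $\omega=(y,s)$, Cauchy–Schwarz in $j$ then gives

$$(G\star F^-_\omega)_t(x,z)^2\le4\bar gQ_t(x,z)\sum_{j<t}P^j(x,y)\frac{F^-_{\omega,t-j}(y,z)^2}{P^{t-j}(y,z)}.$$

By (8), the integral of the right side is at most $(4\bar g/Z)\,Q_t(x,z)\,(G\star J)_t(x,z)$. By Lemma 1(3), this is at most $(24\bar gh/Z)\,Q_t(x,z)^2$.

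**Step 4: removing the heavy slots.** Order the slots copy by copy, and from left to right within each copy. In an adjoint factor, this reverses the order of (6). The first heavy slot of a block is its *leader*, and its other heavy slots are *repeats*. A repeat is *internal* if its leader lies in the same factor of the same copy, and *external* otherwise. Set

$$\kappa_\iota=3h/\eta_\iota\ \ \text{(leader)},\qquad\kappa_\iota=2g/Z\ \ \text{(external repeat)},\qquad\kappa_\iota=2T/Z\ \ \text{(internal repeat)}.$$

We claim that the integral for the fixed partition and labelling is at most

$$4^{qd}\prod_\iota\kappa_\iota.\tag{9}$$

It suffices to prove the following statement for each factor $X$ of degree $\ell$, as modified in Step 3:

> Whatever the values of the variables whose leaders precede $X$, the integral of $X\mathbf1$ over the variables whose leaders lie in $X$ is at most $4^\ell\prod_{\iota\in X}\kappa_\iota\,\mathbf1$.

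Indeed, a variable does not occur before its leader. We can therefore remove the factors one at a time, from last to first, using $A\mathbf1\le\mathbf1$ between them.

The statement is clear for a linear light factor, since $Q_t$ is a contraction. For any other factor, let $\tilde X$ be its underlying convolution, so that $X=\tilde X$ or $X=\tilde X^*$. At each repeat use

$$F^+_{\omega,j}\le R_\omega P^{j-1},\qquad R_\omega=\frac2{Z_y}e_y\bar\zeta_\omega,\qquad\bar\zeta_\omega=\tfrac12\big(\zeta_s+P(y,\cdot)\big).$$

If the factor has $u\ge0$ repeats, with matrices $R^1,\dots,R^u$, this gives

$$\tilde X\le\sum_{j_0+\dots+j_u=t-u}S^0_{j_0}R^1S^1_{j_1}\cdots R^uS^u_{j_u}.$$

Each segment $S^i$ is the convolution of $G$ with consecutive light slots and leaders. Distinct leaders carry distinct variables. By (8) and Lemma 1(3), a leader satisfies $Q\star\int F^+_\omega d\mu\le\kappa_\iota Q$. Integrating a segment over its own leaders therefore gives

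$$\int S^i\le b_iQ,\qquad b_i=2\prod_{\iota\in S^i}\kappa_\iota.\tag{10}$$

Write $\bar S^i=\sum_{j<T}S^i_j$.

*Case $X=\tilde X$.* Here repeats lie to the right of their leaders, so the variables of $S^u$ occur nowhere else in $\tilde X$. Integrating them by (10) bounds $\tilde X\mathbf1$ by

$$b_u\,\bar S^0R^1\cdots\bar S^{u-1}R^u\mathbf1 .$$

We have $R^u\mathbf1\le(2/Z)e_y$, where $(y,s)$ is the variable of this repeat.

- If the repeat is external, $y$ is fixed. Integrate the variables of $S^{u-1}$ and use $\bar Qe_y\le g\mathbf1$.
- If it is internal, first replace $e_y$ by $\mathbf1$, which removes the dependence on its variable. Then integrate the variables of $S^{u-1}$ and use $\bar Q\mathbf1=T\mathbf1$.

In both cases the integrated variables have no other remaining occurrence, and $\bar S^{u-1}R^u\mathbf1$ is replaced by $b_{u-1}\kappa_\iota\mathbf1$, where $\iota$ is the repeat. Continue leftwards.

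*Case $X=\tilde X^*$.* We must bound $\varpi\tilde X$ by a multiple of $\varpi$. In $\tilde X$, repeats now lie to the left of their leaders. Integrating the variables of $S^0$ bounds $\varpi\tilde X$ by

$$b_0\,\varpi R^1\bar S^1\cdots R^u\bar S^u.$$

The probability vector $\bar\zeta_\omega$ is supported on $\{w:P(y,w)>0\}$. The definition of $Z$ therefore gives

$$(\varpi R_\omega)(w)\le\frac2Z\,\bar\zeta_\omega(w)\,\varpi(w).$$

- If the repeat $R^1$ is external, integrate the variables of $S^1$. Then use $\sum_w\bar\zeta_\omega(w)\varpi(w)\bar Q(w,z)\le g\varpi(z)$, from Lemma 1(1).
- If it is internal, first replace $\bar\zeta_\omega(w)$ by $1$. Then integrate the variables of $S^1$ and use $\varpi\bar Q=T\varpi$.

Thus $\varpi R^1\bar S^1$ is replaced by $b_1\kappa_\iota\varpi$. Continue rightwards.

In both cases the factors of 2 in (10) contribute $2^{u+1}\le4^\ell$. This proves (9).

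**Step 5: summing the costs.** Recall that $\bar g/Z=\theta_1^2/(hL)$ and $T/Z=\theta^2/(hL)$. Up to a factor 5, the costs in a block $\beta$ satisfy the following bounds.

| Type of slot | Bound on $\kappa_\iota/\epsilon_\iota$ |
|---|---|
| light, $L^2$ | $L^{-1/2}$ |
| light, $L^\infty$ | $\alpha_\beta/L$ |
| leader | $1/\alpha_\beta$ |
| external repeat | $\alpha_\beta/L$ |
| internal repeat | $\theta/(hL)\le1/L$ |

We claim that

$$\prod_{\iota\in\beta}\kappa_\iota\le5^{|\beta|}L^{-(|\beta|-1)}\prod_{\iota\in\beta}\epsilon_\iota.\tag{11}$$

For an entirely light block this follows from $\alpha_\beta\le1$. In a block with a leader, every other slot has bound at most $1/L$. It suffices to find one whose bound is $\alpha_\beta/L$.

- If the block has no linear slot, then $\alpha_\beta=\theta/h$, and any other slot will do.
- If the leader is linear, the block has no internal repeat, and again any other slot will do.
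- Otherwise the block has a linear slot that is not the leader. This slot cannot be an internal repeat, so it will do.

This proves (11).

Finally, build a partition by inserting the slots one at a time. Each slot opens a new block or joins one of at most $qd$ existing blocks. Hence

$$\sum_{\mathcal P}L^{-(qd-|\mathcal P|)}\le(1+qd/L)^{qd}\le11^{qd}.$$

Combining this with (7), (9), (11) and the $2^{qd}$ labellings gives $\mathbb E|Wf(x)|^q\le440^{qd}w(W)^q$. ∎

## E Extension to Shifted Successor Measures: Proof of Theorem 4

**A tail bound.** Let $W$ be a word of degree $d\le4L$, and take $q=2\lceil L/d\rceil$. Then $2L\le qd\le10L$. Proposition 2 and Markov's inequality give, for a larger $C$,

$$\mathbb P\big(|Wf(x)|>C^dw(W)\max|f|\big)\le e^{-2qd}\le e^{-4L}.\tag{12}$$

By Minkowski's inequality, (12) also holds for a countable nonnegative combination of words of degree $d$ with deterministic coefficients. In that case $w(W)$ is replaced by any upper bound on the same combination of their weights.

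**Spectral norms up to time $T$.** For $1\le\ell\le L$ and $\ell\le t\le T$, let $m=\lceil L/\ell\rceil$ and $W=(D_{t,\ell}D_{t,\ell}^*)^m$. This word has degree at most $4L$.

Apply (12) at every $x$ with $f(z)=e_z/\sqrt{\varpi(z)}$. For this choice, $\max|f|\le e^L$ and $\|W\|_\varpi\le\max_x|Wf(x)|$. Outside an event of probability at most $nTLe^{-4L}\le e^{-L}$, for all such $t$ and $\ell$,

$$\|D_{t,\ell}\|_\varpi^{2m}=\|W\|_\varpi\le e^L(C^\ell w_\ell)^{2m}.$$

Since $L\le m\ell$, this yields

$$\max_{t\le T}\|D_{t,\ell}\|_\varpi\le C^\ell w_\ell.\tag{13}$$

On the same event, (13) extends to every $\ell>L$ after replacing $C$ by $eC$. To see this, split each product at its $L$-th factor $E=D_{1,1}$:

$$D_{t,\ell}=\sum_{j<t}D_{j,L-1}\,E\,D_{t-1-j,\ell-L}.$$

Then use induction on $\ell$, together with $T\le e^L$ and $\theta_1\le\theta$.

**Averaging over time.** Define $D_\ell=\sum_t\mathbb P(\tau=t)D_{t,\ell}$. Cut $t$ into $j+1$ pieces of length at most $T$, where $j=\lfloor t/T\rfloor$. Distributing the $\ell$ factors $E$ among the pieces writes $D_{t,\ell}$ as a sum of at most $\binom{\ell+j}\ell$ words. Each has degree $\ell$ and weight at most $w_\ell$.

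Since $\mathbb P(\tau\ge jT)\le e^{1-j}$,

$$\mathbb E\binom{\ell+\lfloor\tau/T\rfloor}{\ell}\le e\sum_{j\ge0}\binom{\ell+j}\ell e^{-j}=\frac e{(1-1/e)^{\ell+1}}\le7^\ell .$$

So $D_\ell$ is a nonnegative combination of such words, with coefficients summing to at most $7^\ell$. On the event (13), this gives

$$\|D_\ell\|_\varpi\le\sum_t\mathbb P(\tau=t)\|D_{t,\ell}\|_\varpi\le C^\ell w_\ell.$$

For $c_1$ small, the series $\Delta=H\sum_{\ell\ge1}D_\ell$ therefore converges absolutely, and

$$\|\Delta\|\le\sqrt BH\sum_{\ell\ge1}C^\ell w_\ell\le C_1\Gamma.$$

**Alternating products.** With $\Theta=\operatorname{diag}(\nu/\varpi)$, every matrix $X$ satisfies

$$X^\dagger=\Theta^{-1}X^*\Theta=B\,A'X^*A'',$$

where $A',A''$ are fixed diagonal contractions. Expand

$$\Delta^{[m]}=H^m\sum_{\ell_1,\dots,\ell_m\ge1}Y_{\boldsymbol\ell},\qquad Y_{\boldsymbol\ell}=D_{\ell_1}D_{\ell_2}^\dagger D_{\ell_3}\cdots,\qquad d=\sum_i\ell_i.$$

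At most $m/2$ of the $m$ terms in this product are adjoints. So $Y_{\boldsymbol\ell}$ is a nonnegative combination of words of degree $d$ and weight at most $\prod_iw_{\ell_i}$, with coefficients summing to at most $B^{m/2}7^d$.

For $A\in\mathcal F$, let $f(z)=\big(A(z,w)/\sqrt{\nu(w)}\big)_w$. Then $\max_x|Yf(x)|=\|YA\|_{2,\infty}$ for every matrix $Y$. We show that

$$\|Y_{\boldsymbol\ell}A\|_{2,\infty}\le B^{m/2}C^d\prod_iw_{\ell_i}\ \|A\|_{2,\infty}.\tag{14}$$

For $d\le L$, apply (12). There are fewer than $2^L$ tuples $\boldsymbol\ell$ with $d\le L$, counting all $m$. A union bound over these tuples, over $x$ and over $A$ has failure probability at most $2n^22^Le^{-4L}\le e^{-L}$.

For $d>L$, (14) follows from the bounds on $\|D_\ell\|_\varpi$, because

$$\max_x|Y_{\boldsymbol\ell}f(x)|\le\varpi_{\min}^{-1/2}\|Y_{\boldsymbol\ell}\|_\varpi\max|f|\qquad\text{and}\qquad\varpi_{\min}^{-1/2}\le e^d.$$

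Summing (14) over $\boldsymbol\ell$, with $c_1$ small enough, gives

$$\|\Delta^{[m]}A\|_{2,\infty}\le\Big(\sqrt BH\sum_{\ell\ge1}C^\ell w_\ell\Big)^m\|A\|_{2,\infty}\le(C_1\Gamma)^m\|A\|_{2,\infty}.$$

The total failure probability is at most $2e^{-L}\le\delta$. ∎

## F Local Mixing

*Proof of Proposition 1.* We use a level-set truncation, as in spectral profile arguments [14]. All norms and inner products in this proof are with respect to $\varpi$.

Fix $y$ and let $f=\sum_{t<T}P^te_y$. Then $\|f\|_1=T\varpi(y)$ and $(I-P)f\le e_y$. Set $a=2KT\varpi(y)$ and $u=(f-a)_+$.

Markov's inequality gives $\varpi(u>0)\le1/(2K)$, so $K\|u\|_1^2\le\frac12\|u\|_2^2$ by Cauchy–Schwarz. By (3),

$$\frac\lambda2\|u\|_2^2\le\|u\|_2^2-\|P^*u\|_2^2=2\langle u,(I-P)u\rangle-\|u-P^*u\|_2^2\le2\langle u,(I-P)u\rangle .$$

On $\{u>0\}$ we have $u=f-a$ and $Pu\ge Pf-a$, so $(I-P)u\le(I-P)f\le e_y$ there. Hence

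$$\frac\lambda2\varpi(y)u(y)^2\le2\varpi(y)u(y).$$

It follows that $f(y)\le a+4/\lambda$. Take the maximum over $y$. ∎

*Proof of Corollary 2.* Since $\nu$ is uniform, $Z\ge N/B$ and $\varpi_{\max}\le B/n$. Also $T\le3H$. Proposition 1 gives $g=O(g_1)$, where $g_1=1+rH/n$. Therefore

$$\Gamma=O\Big(H\sqrt{\frac{g_1L^3}N}+\frac{H^2L^2}N\Big).$$

Take $N\ge C'rH^2g_1L^3/\varepsilon^2$ with $C'\ge1$. Then $\Gamma=O(\varepsilon/\sqrt{C'r})$. For $C'$ large in terms of the constants in the assumptions, we get $\sigma_r\ge C\Gamma$ and $C\Gamma\sqrt{\mathcal N_r}\le\varepsilon$. Theorem 1 concludes the proof. ∎
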